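# Minimax tests for unimodality of conditional distributions based on dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ values of a strictly stationary, exponentially strong mixing process $\{(X_t,Y_t)\}$ with $X_t\in\mathbf R^d$ and a bounded response. We ask how far the conditional distributions of $Y_t$ given $X_t=x$ must be from unimodality, on average over a cube of values $x$, before any test can detect it. For a scalar response we assume a bounded joint density, Hölder smoothness $s$ in $x$ only, and a bound on the clustering of the $X_t$. The smallest detectable excess mass then has the exact order

$$n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)},$$

which is below the pointwise error of the conditional empirical distribution. For a response in $\mathbf R^m$ we assume an $s$-Hölder joint density, and unimodality means that the level sets are convex. The smallest detectable $L_1$-distance is then $n^{-1/(2+\gamma)}$ up to logarithmic factors, where

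$$\gamma=\max\Big\{\frac ds+\frac1{s\vee1}+\frac{m-1}{s\vee2},\ \frac{d+m}{2s}\Big\}.$$

Both lower bounds hold already for independent observations. The tests use $s$ and the constants in the assumptions.

*Keywords:* conditional distribution, convex level set, excess mass, minimax separation rate, minimum volume predictor, moment matching, nonlinear time series, strong mixing, unimodality.

## 1 Introduction

An interval is the natural predictive region for a unimodal conditional distribution. In a nonlinear time series the conditional distribution may have several modes in parts of the state space, and a union of intervals then predicts better. For this reason Polonik and Yao (2002, §4) raised the problem of testing conditional distributions for unimodality. They proposed two statistics built on the set-indexed conditional empirical process at a fixed point, one comparing excess masses and one comparing minimum volumes, and discussed their size under the null hypothesis. This leaves the question of which departures from unimodality can be detected at all.

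Let $Z_t=(X_t,Y_t)\in\mathbf R^d\times[0,1]^m$ be strictly stationary with density $p(x,y)=f(x)g(y|x)$. We call a function $g$ *unimodal* if all its level sets $\{g\ge\lambda\}$ are convex. With $\mathcal X=[0,1]^d$, the null hypothesis is

$$H_0:\quad p(x,\cdot)\ \text{ is unimodal for every } x\in\mathcal X .$$

The mode is unknown and may move with $x$. Given a class of processes and a measure $D(p)$ of departure from $H_0$, put

$$R_n(\epsilon)=\inf_{\text{tests}}\Big\{\sup_{H_0}P(\text{reject})+\sup_{D(p)\ge\epsilon}P(\text{accept})\Big\}. \tag{1.1}$$

We write $R_n^{\rm iid}$ when the class is restricted to *i.i.d.* sequences. The *separation rate* is the order of $\epsilon$ at which $R_n$ passes from 1 to 0.

Without covariates, the classical procedures are the dip test of Hartigan and Hartigan (1985) and the excess mass test of Müller and Sawitzki (1991); see Cheng and Hall (1998) for their calibration. Hartigan (1987) and Polonik (1995) treated convex level sets. Dümbgen and Walther (2008) gave multiscale methods for a univariate density, and Wang and Ramdas (2026) gave sequential tests. Acharya, Daskalakis and Kamath (2015) tested unimodality of a discrete univariate distribution by first fitting a null distribution and then testing the fit.

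For convex hypotheses such as monotonicity in Gaussian white noise, Juditsky and Nemirovski (2002) showed that testing can be as hard as estimation, up to logarithmic factors. Closely related is the estimation of an $L_1$-norm. Lepski, Nemirovski and Spokoiny (1999) found its rate over Hölder balls up to logarithms, and Han, Jiao and Mukherjee (2020) obtained the exact rate $(n\log n)^{-s/(2s+1)}$ over Besov balls with finite integrability index. We know of no earlier separation rate for $H_0$ with covariates, or for convexity of the level sets when $m\ge2$.

We prove two results. For a scalar response we find the separation rate up to constants, for the averages over $x$ of both quantities proposed by Polonik and Yao. No smoothness in $y$ is needed. For a jointly smooth density we find the exponent of the rate for all $m\ge1$, $d\ge0$ and $s>0$. For example, a Lipschitz density on $\mathbf R^m$ with bounded support can be tested for unimodality at the rate $n^{-2/(m+5)}$, up to logarithms, although it can be estimated only at the rate $n^{-1/(m+2)}$.

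Trigonometric approximation and moment matching are ideas of Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Our multivariate test follows the two-stage plan of Acharya, Daskalakis and Kamath. The new ingredients are an estimator that spreads its polynomial degree over many bandwidths (Lemma 5.3), a way of scanning all positions and widths of a trough without loss in the rate, and two geometric lemmas on unimodal functions (Lemmas 5.6 and 5.7).

Scalar responses are treated in §2 and multivariate responses in §3. §4 discusses the scope of the results, and all proofs are in §5.

## 2 The exact separation rate for a scalar response

Let $H^s(B)$ be the class of functions whose derivatives up to order $r=\lceil s\rceil-1$ are bounded by $B$, those of order $r$ being $(s-r)$-Hölder with constant $B$. Throughout, $B$ is fixed and exceeds a constant $B_0(s,d,m)$. Put $\mathcal X^+=[-1,2]^d$, and let $\alpha(k)$ be the strong mixing coefficients of $\{Z_t\}$. We use the following conditions.

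**(A1)** $m=1$, $p\le B$ on $\mathcal X^+\times[0,1]$, and for every interval $I$ the function $x\mapsto\int_Ip(x,y)\,dy$ belongs to $H^s(B)$ on $\mathcal X^+$.

**(A2)** $p\in H^s(B)$ on $\mathcal X^+\times\mathbf R^m$, and $p(x,y)=0$ for $y\notin[0,1]^m$.

**(B1)** $\alpha(k)\le Be^{-k/B}$ for all $k\ge1$.

**(B2)** $P(\|X_0-x\|\le h,\ \|X_k-x'\|\le h)\le Bh^{d+1}$ for all $x,x'\in\mathcal X$, $h\le1$ and $k\ge1$.

Condition (B2) holds, for suitable $B$, if the pairs $(X_0,X_k)$ have uniformly bounded densities. It also holds if $X_t$ consists of $d$ lagged values of $Y_t$ and the joint densities of any $d+1$ distinct $Y_t$ are uniformly bounded.

Let $\mathcal I_k$ be the class of unions of at most $k$ intervals. For a function $g\ge0$ on $[0,1]$ define

$$E_k(\lambda)=\sup_{C\in\mathcal I_k}\int_C(g-\lambda),\qquad \Delta(g)=\sup_{\lambda>0}\{E_2(\lambda)-E_1(\lambda)\}.$$

This is the excess mass difference of Müller and Sawitzki. We measure the departure from $H_0$ by its average

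$$D(p)=\int_{\mathcal X}\Delta(g(\cdot|x))f(x)\,dx=\int_{\mathcal X}\Delta(p(x,\cdot))\,dx. \tag{2.1}$$

**Theorem 2.1 (Exact separation rate).** *Let $d\ge1$ and $s>0$. Consider the processes satisfying* (A1), (B1) *and* (B2)*, with $D$ as in* (2.1)*, and put*

$$\epsilon_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}.$$

*There are constants $0<c<C<\infty$, depending only on $s,d,B$, such that as $n\to\infty$*

$$R_n(C\epsilon_n)\to0\qquad\text{and}\qquad R_n^{\rm iid}(c\epsilon_n)\to1 .$$

Let $\mu_k(u|x)$ be the smallest length of a set in $\mathcal I_k$ with conditional probability at least $u$. Then $\mu_1-\mu_2$ is the length saved by predicting with two intervals instead of one.

**Corollary 2.2 (Minimum volume predictors).** *Fix $u_0\in[1/2,1)$. Theorem 2.1 remains true, with constants depending also on $u_0$, for*

$$D(p)=\int_{\mathcal X}\sup_{0<u\le u_0}\{\mu_1(u|x)-\mu_2(u|x)\}f(x)\,dx .$$

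**Remark 2.3** (a) The rate $\epsilon_n$ is smaller than the pointwise estimation rate $n^{-s/(2s+d)}$. For $s=2$ the latter is the rate $n^{-2/(d+4)}$ of Polonik and Yao (2002, Remark 2.4), and the gain is a factor $(\log n)^{(d+2)/(d+4)}$. It comes from pooling evidence over the state space.

(b) Under (B1) and (B2), dependence does not cost even a logarithmic factor.

(c) The lower bound uses the fact that $H_0$ is not convex. A density with a shallow trough can lie between an increasing and a decreasing one. The two priors therefore differ on a gap in the interior of an interval, and about $\log n$ moments cannot reveal a gap whose relative width is a small multiple of $1/\log n$.

## 3 Multivariate responses

We now allow any $m\ge1$ and $d\ge0$, where $d=0$ is the problem without covariates. Let

$$D(p)=\int_{\mathcal X}\ \inf_{q\ {\rm unimodal}}\int_{[0,1]^m}|p(x,y)-q(y)|\,dy\,dx, \tag{3.1}$$

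and put

$$\gamma_1=\frac ds+\frac1{s\vee1}+\frac{m-1}{s\vee2},\qquad \gamma_2=\frac{d+m}{2s},\qquad \gamma=\gamma_1\vee\gamma_2 .$$

**Theorem 3.1 (Separation exponent).** *Let $s>0$. Consider the processes satisfying* (A2) *and* (B1)*, with $D$ as in* (3.1)*. Then as $n\to\infty$*

$$R_n\big(n^{-1/(2+\gamma)}(\log n)^{3}\big)\to0\qquad\text{and}\qquad R_n^{\rm iid}\big(n^{-1/(2+\gamma)}(\log n)^{-2m-5}\big)\to1 .$$

**Remark 3.2** (a) The exponent $\gamma_1$ measures the richness of the null hypothesis. Unimodality acts like one derivative across the contours and two derivatives along them, and it gives nothing in $x$. The exponent $\gamma_2$ is that of testing a simple hypothesis (Ingster 1987).

(b) Estimation of $p$ corresponds to the exponent $(d+m)/s$. For $s\ge2$, testing is as hard as estimation up to logarithms. It is easier by a power of $n$ if $s<2$ and $m\ge2$, or if $s<1$.

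(c) If $s\le(m-d)/(m+1)$, then $\gamma=\gamma_2$. Testing the whole hypothesis $H_0$ then has the same exponent as testing a single given density.

## 4 Discussion

The test behind Theorem 2.1 does not average estimated excess masses. It looks for three dyadic intervals of which the middle one has the lowest mean density. For each such pattern it estimates a weighted measure of the set of $x$ where the pattern occurs. The estimate at a single $x$ has very small bias and very large variance, and integration over $x$ removes the variance.

The test behind Theorem 3.1 fits a null density and then estimates a quadratic distance from it. For $s<1$ the fit may be poor where the density is steep. The Brunn–Minkowski inequality allows us to locate those places from the fit alone and to give them less weight.

Several questions are not settled here. The logarithmic factors in Theorem 3.1 do not match. Both tests depend on $s$ and $B$, and the second searches over a very large net, so they are benchmarks rather than practical recipes. We do not treat the hypothesis of at most $k\ge2$ modes.

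## 5 Appendix: Proofs

Write $L=\log n$, and let $|A|$ be the Lebesgue measure of $A$. The letters $c,C$ denote positive constants depending only on $s,d,m,B$. All bounds hold for large $n$, uniformly over the class considered.

We use two known inequalities. Let $|\phi|\le M$, let $\bar\phi$ be the average of $\phi(Z_t)$ over $N$ consecutive times, $2\le N\le n$, and put $v(\phi)=\sum_{k\in\mathbf Z}|{\rm Cov}(\phi(Z_0),\phi(Z_k))|$. Under (B1), Theorem 2 of Merlevède, Peligrad and Rio (2009) gives

$$P(|\bar\phi-E\bar\phi|\ge t)\le2\exp\Big(-\frac{cNt^2}{v(\phi)+M^2/N+tML^2}\Big). \tag{5.1}$$

If $M\le n^C$, the lags beyond a large multiple of $L$ contribute at most $n^{-2}$ to $v(\phi)$. Hence

$$v(\phi)\le CL\,E\phi(Z_0)^2+n^{-2}. \tag{5.2}$$

Secondly, let $U_1,\dots,U_k$ be bounded complex variables depending on successive time blocks separated by gaps of length $N$. Then (Volkonskii and Rozanov 1959)

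$$\Big|E\prod U_a-\prod EU_a\Big|\le16k\,\alpha(N)\prod\|U_a\|_\infty . \tag{5.3}$$

The next four lemmas prepare the upper bound in Theorem 2.1, whose conditions we assume. For disjoint dyadic intervals $J,J'\subset[0,1]$ with $|J|\wedge|J'|=2^{-\ell}\ge1/n$, define the *contrast* of *level* $\ell$ by

$$\psi=\psi_{J,J'}=2^{-\ell}\Big(\frac{1_J}{|J|}-\frac{1_{J'}}{|J'|}\Big),\qquad \theta_\psi(x)=\int\psi(y)p(x,y)\,dy .$$

Then $|\psi|\le1$, $\int\psi^2\le2^{1-\ell}$ and $\theta_\psi\in H^s(2B)$. A *triple* $J_1<J_2<J_3$ has the two contrasts $\psi_{J_1,J_2}$ and $\psi_{J_3,J_2}$. Put

$$\rho=(L/n)^{s/(2s+d)},\quad \rho_\ell=4^{-\kappa\ell}\rho,\quad h_\ell=\rho_\ell^{1/s},\quad v_\ell=\frac{n\rho_\ell^2h_\ell^d}{L}=4^{-\kappa\ell(2+d/s)} .$$

Fix $\kappa\in(0,1/2)$ so small that, for all $\ell\le\log_2n$,

$$v_\ell\ge2^{-\ell}\qquad\text{and}\qquad v_\ell\ge L^2(\rho+h_0). \tag{5.4}$$

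Let $c_\kappa=(1-2^{-\kappa})/2$ and $j_*=\lceil2\kappa^{-1}\log_2L\rceil$.

**Lemma 5.1** *If $p(x,\cdot)$ is unimodal, every triple has a contrast with $\theta_\psi(x)\le0$. If $\Delta(p(x,\cdot))>\delta\ge\epsilon_n$, there is a triple both of whose contrasts satisfy $\theta_\psi(x)\ge c_\kappa\delta2^{-\kappa\ell}$, where $\ell$ is the level of the contrast.*

**Proof.** A unimodal function is, on $J_2$, at least the smaller of its averages over $J_1$ and $J_3$. This is the first claim.

For the second write $g=p(x,\cdot)$. There are $\lambda\in(0,B)$ and intervals $I_1<I_3$ with $\int_{I_1\cup I_3}(g-\lambda)>E_1(\lambda)+\delta$. Let $I_2$ be the gap between them. Comparison with the intervals $I_3$, $I_1$ and $I_1\cup I_2\cup I_3$ gives

$$\int_{I_1}(g-\lambda)>\delta,\qquad\int_{I_3}(g-\lambda)>\delta,\qquad\int_{I_2}(\lambda-g)>\delta .$$

Up to a null set, an interval is a disjoint union of dyadic intervals, at most two of each length. So each $I_i$ contains a dyadic $J_i$, of length $2^{-j_i}$, on which the corresponding integral is at least $c_\kappa\delta2^{-\kappa j_i}$. Since $|g-\lambda|\le B$, we have $2^{j_i}\le n$. Finally, $\theta_{\psi_{J_1,J_2}}(x)$ is a positive combination of the integrals over $J_1$ and $J_2$ in which the shorter interval has weight one. The same holds with $J_3$ in place of $J_1$. ∎

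Let $K$ be a Lipschitz kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$. The variable $K_h(X_t-x)\psi(Y_t)$ has mean $\theta_\psi(x)+O(h^s)$. By (B2), its covariances at nonzero lags are $O(h^{1-d})$. Thus for $n^{-C}\le h\le h_0$,

$$v\big(K_h(\cdot-x)\psi\big)\le C(2^{-\ell}+Lh)h^{-d}\le Cv_\ell h^{-d}. \tag{5.5}$$

For two points $x,x'$ with disjoint windows, the absolute cross-covariances likewise sum to at most $CLh^{1-d}$.

The first $\lfloor n/2\rfloor$ observations form the *pilot sample*. For $\psi$ of level $\ell$, let $\tilde\theta_\psi(x)$ be the average of $K_{h_\ell}(X_t-x)\psi(Y_t)$ over this sample.

**Lemma 5.2** *For a large constant $A$, the event $\mathcal E$ that $\sup_{\mathcal X}|\tilde\theta_\psi-\theta_\psi|\le A\rho_\ell$ for every contrast $\psi$, of any level $\ell$, has probability tending to one.*

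**Proof.** The bias is $O(\rho_\ell)$. By (5.1), (5.4) and (5.5), a deviation of $A\rho_\ell/2$ at a given point has probability at most $2e^{-cAL}$. There are at most $4n^2$ contrasts, and the estimators are $Cn^2$-Lipschitz in $x$. Take a union bound over the contrasts and a grid of mesh $n^{-3}$. ∎

**Lemma 5.3** *There is a constant $\beta>0$ with the following property. Let $\psi,\psi'$ have levels $\ell,\ell'<j_*$, let $|\xi|\rho_\ell\le\beta L$ and $|\xi'|\rho_{\ell'}\le\beta L$, and let $G\subset\mathcal X$ be determined by the pilot sample. Then*

$$S=\int_G\exp\{i\xi\theta_\psi(x)+i\xi'\theta_{\psi'}(x)\}\,dx$$

*has an estimator $\hat S$, continuous in $(\xi,\xi')$, with $E\{1_{\mathcal E}|\hat S-S|^2\}\le\exp(-cL^{1/4})$.*

**Proof.** From the remaining observations take $\lfloor L\rfloor$ blocks of length $N\asymp n/L$, separated from each other and from the pilot sample by gaps of length $N$. Suppose first that the blocks and the pilot sample are independent, and condition on a pilot sample in $\mathcal E$.

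*Construction.* Let $Q=\lceil L^{1/4}\rceil$. For $0\le q\le Q$, let $\theta^{(q)}(x)$ be the mean of $K_h(X_t-x)\psi(Y_t)$ with $h=2^{-q}h_\ell$. Put $\delta_0=\theta^{(0)}-\tilde\theta_\psi$ and $\delta_q=\theta^{(q)}-\theta^{(q-1)}$. Then $|\delta_q|\le2A\rho_\ell2^{-qs}$ if $A$ is large. Every block gives an unbiased estimator of $\delta_q$, obtained by replacing means by block averages. Set

$$k_q=Q+\lceil2e^2A\beta L\,2^{-qs}\rceil .$$

For small $\beta$ we have $2\sum_qk_q\le\lfloor L\rfloor$. So we can take estimators $\hat\delta_{q,a}$, $1\le a\le k_q$, all from different blocks, and define

$$\hat e(x)=e^{i\xi\tilde\theta_\psi(x)}\prod_{q=0}^Q\ \sum_{k=0}^{k_q}\frac{(i\xi)^k}{k!}\prod_{a=1}^k\hat\delta_{q,a}(x).$$

Define $\hat e'$ for $(\psi',\xi')$ from further blocks, and put $\hat S=\int_G\hat e\,\hat e'$.

*Bias.* The mean of the $q$th factor is the Taylor polynomial of $e^{i\xi\delta_q}$ of degree $k_q$. Since $k_q\ge e^2|\xi\delta_q|$, its error is at most $e^{-k_q}\le e^{-Q}$. Also $|\xi(\theta^{(Q)}-\theta_\psi)|\le CL2^{-Qs}$. The bias of $\hat S$ is therefore at most $e^{-cQ}$.

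*Variance.* By (5.5), $E\hat\delta_{q,a}(x)^2\le C\rho_\ell^22^{qd}$. Hence

$$\|\xi\hat\delta_{q,a}(x)\|_2\le b_q:=Ck_q2^{q(s+d/2)},$$

where $C\ge1$ does not depend on $\beta$. Since $\sum_{k\le k_q}b_q^k/k!\le(eb_q/k_q)^{k_q}$,

$$\Lambda:=\prod_q\sum_{k\le k_q}\frac{b_q^k}{k!}\le\exp\Big(C\sum_q(1+q)k_q\Big)\le\exp(C\beta L+CQ^3)=n^{C\beta+o(1)} . \tag{5.6}$$

Let $\|x-x'\|>2h_0$. The bound following (5.5) gives

$$|{\rm Cov}(\xi\hat\delta_{q,a}(x),\xi\hat\delta_{q,a}(x'))|\le Cb_q^2Lh_0/v_\ell\le n^{-c_1}b_q^2,\qquad c_1=1/(4s+2d),$$

because $1/v_\ell\le L^C$ for $\ell<j_*$. Expand $\hat e\hat e'$ at $x$ and at $x'$ into monomials in the independent block variables. By telescoping over their common blocks, two monomials have covariance at most $Ln^{-c_1}$ times the product of the bounds $b_q$ of all their factors. For $\|x-x'\|\le2h_0$ we use the Cauchy–Schwarz inequality instead. Thus

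$${\rm Var}(\hat S)\le C\Lambda^4(h_0^d+Ln^{-c_1})\le n^{-c}$$

if $\beta$ is small enough.

*Dependence.* The variable $1_{\mathcal E}|\hat S-S|^2$ is an integral over $(x,x')$ of a sum of at most $C^L$ products. Each product has one factor for the pilot sample and at most one for each block, and the sup-norms of the factors multiply to at most $e^{CL^2}$. By (5.3), dropping the independence assumption changes the expectation by at most $e^{CL^2}\alpha(N)$, which is negligible. ∎

The step functions in the next lemma come from the Kaiser–Bessel kernel of signal processing.

**Lemma 5.4** *For $T_0\le T\le n$, with $T_0$ an absolute constant, there are a number $M_T\in[e^T,e^{3T}]$ and a function $H_T(u)=\int_{-2}^2e^{i\xi u}a_T(\xi)\,d\xi$ such that $\int|a_T|\le CM_TL$, $0\le H_T\le M_T$, and*

$$H_T\le2\ \text{ on }(-\infty,0],\qquad H_T\ge e^{\sqrt T}\ \text{ on }[1,n],\qquad H_T\ge M_T/3\ \text{ on }[T,n].$$

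**Proof.** Let $k(u)=\sin^2(\sqrt{u^2-T^2})/(u^2-T^2)$. This is a nonnegative, even, integrable entire function of exponential type 2. By the Paley–Wiener theorem its Fourier transform is supported in $[-2,2]$. For $v\ge0$ we have $k(T+v)\le1\wedge v^{-2}$, so each tail beyond $\pm T$ has mass at most 2.

On $[-T,T]$ we have $k(u)=\sinh^2(\sqrt{T^2-u^2})/(T^2-u^2)$. For large $T$ this gives $\int_{-T}^{-T+1}k\ge e^{\sqrt T}$ and $M_T:=\int k\in[e^T,e^{3T}]$. Take $H_T(u)=\int_{u-T-2n}^{u-T}k$. Its Fourier transform is bounded by $M_T\min(2n,2/|\xi|)$, and the claims follow. ∎

**Proof of Theorem 2.1 (upper bound):** Let $\epsilon=C_1\epsilon_n$ and $t_{r,\ell}=c_\kappa2^{r-\kappa\ell}\epsilon$. Call a contrast of level $\ell$ *certified at $x$* if $\tilde\theta_\psi(x)>A\rho_\ell$. On $\mathcal E$, a certified contrast has $\theta_\psi(x)>0$, and a contrast with $\theta_\psi(x)>2A\rho_\ell$ is certified.

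For integers $0\le r,j<j_*$ put $T=T_1(j+r+1)^2$, where $T_1=T_0\vee36$. We define two kinds of functions $\Phi$ with index $(r,j)$.

(i) For each triple whose contrasts $\psi,\psi'$ have levels $\ell\le j$ and $j$, let

$$\Phi(x)=H_T\big(\theta_\psi(x)/t_{r,\ell}\big)\,H_{3T}\big(3T\theta_{\psi'}(x)/t_{r,j}\big)/M_{3T}.$$

Its *active set* is $\{\theta_\psi\ge t_{r,\ell},\ \theta_{\psi'}\ge t_{r,j}\}$.

(ii) For each contrast $\psi$ of level $j$, let $G$ be the set of $x$ at which the other contrast of some triple containing $\psi$ is certified. Let

$$\Phi(x)=1_G(x)H_T\big(\theta_\psi(x)/t_{r,j}\big).$$

Its active set is $G\cap\{\theta_\psi\ge t_{r,j}\}$.

By Lemma 5.4, $\Phi\ge0$ everywhere and $\Phi\ge e^{\sqrt T}/3$ on the active set. Under $H_0$ and on $\mathcal E$ we have $\Phi\le2$, by Lemma 5.1 and the inequality $M_T\le M_{3T}$.

Each $\int_{\mathcal X}\Phi$ is an integral of the quantities $S$ of Lemma 5.3 against a complex measure of total variation at most $\exp(C\log^2L)$. The frequencies satisfy

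$$|\xi|\rho_\ell\le\frac{2L}{c_\kappa C_1},\qquad|\xi'|\rho_j\le\frac{6T_1(j+r+1)^22^{-r-\kappa j}}{c_\kappa C_1}\,L,$$

with $\ell=j$ and $\xi'=0$ in case (ii). Both bounds are at most $\beta L$ if $C_1$ is a large constant. Replace $S$ by $\hat S$ and take real parts. There are at most $L^C$ functions $\Phi$. By the inequalities of Minkowski and Chebyshev, with probability tending to one $\mathcal E$ holds and every $\int\Phi$ is estimated with error less than 1. We work on this event.

The test rejects if both contrasts of some triple are certified at some $x\in\mathcal X$, or if some estimate of $\int\Phi$ exceeds 3. Under $H_0$ it does not reject.

Now let $D(p)\ge3\epsilon$, and suppose that the first rule does not reject. Put $F_r=\{x\in\mathcal X:\Delta(p(x,\cdot))>2^r\epsilon\}$. Since $D(p)\le\epsilon+\sum_{r\ge0}2^r\epsilon|F_r|$, there is an $r$ with $|F_r|\ge4^{-r}$. By Lemma 5.1, each $x\in F_r$ has a triple whose contrasts reach their thresholds $t_{r,\ell}$.

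If $r\vee\ell\ge j_*$, then $t_{r,\ell}>2A\rho_\ell$, so that contrast is certified at $x$. This cannot happen for both contrasts. Hence $r<j_*$, and $F_r$ is covered by the active sets with indices $(r,j)$, $j<j_*$. At most $2^{3j+4}$ of these have a given $j$. One of them therefore has measure at least $4^{-r}2^{-4j-5}\ge2^{-5(j+r+1)}$. For its function $\Phi$,

$$\int\Phi\ge\tfrac13\,(e^6/32)^{j+r+1}>4,$$

and the test rejects. ∎

**Lemma 5.5** (i) *Let $k\ge1$ and $a=1/(16k)$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $2k$ moments, such that $\nu_0((-a,a))=0$ and $\nu_1(\{0\})\ge1/2$.*

(ii) *Let $p_0$ be a density. Let $\phi_1,\dots,\phi_M$, $M\le n^C$, be supported on disjoint sets, with $\int\phi_j=0$, $|\phi_j|\le p_0/2$ and $n\int\phi_j^2/p_0\le CL$. Draw i.i.d. $t_1,\dots,t_M$ from a prior on $[-2,2]$, and then $n$ i.i.d. observations from $p_0+\sum t_j\phi_j$. If two priors have the same first $k=\lceil C'L\rceil$ moments, with $C'$ large, the total variation distance between the two laws of the sample tends to zero.*

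**Proof.** (i) Let $F=\{a\le|t|\le1\}$. The moment vectors of the probability measures on $F$ form a compact convex set. So do those of the probability measures on $[-1,1]$ with mass at least $1/2$ at zero. If the two sets were disjoint, some polynomial $P$ of degree at most $2k$ would satisfy

$$\max_FP<\tfrac12\big\{P(0)+\min_{[-1,1]}P\big\}.$$

Normalize $P$ to have range $[0,1]$ on $[-1,1]$. Then $P<1/2$ on $F$, and $P=1$ somewhere in $(-a,a)$. Bernstein's inequality gives $|P'|\le4k$ on $[-a,a]$, so $\max_FP\ge3/4$. This is a contradiction.

(ii) Condition on which observations fall in which supporting set. The law of this allocation does not depend on the $t_j$, and given it the subsamples are independent. Suppose the $j$th set has probability $\pi_j$ and receives $N_j$ observations. Their likelihood ratio is $\sum_rt_j^re_r$, where $e_r$ is the $r$th elementary symmetric polynomial in the values of $\phi_j/p_0$.

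Under $p_0$ the $e_r$ are orthogonal, with second moments $\binom{N_j}r(\pi_j^{-1}\int\phi_j^2/p_0)^r$. Also $E\binom{N_j}r\le(n\pi_j)^r/r!$. The terms with $r\le k$ agree under the two priors. So the total variation distance is at most $M\{\sum_{r>k}(4CL)^r/r!\}^{1/2}$, which tends to zero. ∎

**Proof of Theorem 2.1 (lower bound):** Let $X$ be uniform on $\mathcal X^+$. Divide $\mathcal X$ into cubes of side $h=1/\lceil\rho^{-1/s}\rceil$. Let $\zeta_j$ be rescaled copies of a smooth bump with values in $[0,1]$, supported inside the $j$th cube and equal to 1 on the concentric cube of half the side. Let $u_1$ and $u_2$ take the values $(1,0,-1)$ and $(1,-2,1)$ on the three thirds of $[0,1]$. With $k$ and $a\asymp1/L$ as in Lemma 5.5, put

$$g(y|x)=1+h^s\sum_j\zeta_j(x)\{t_ju_1(y)+au_2(y)/3\}.$$

Conditions (A1), (B1) and (B2) hold for *i.i.d.* observations from this law. If all $|t_j|\ge a$, every $g(\cdot|x)$ is monotone, so $H_0$ holds. If $t_j=0$, then $\Delta(g(\cdot|x))=ah^s\zeta_j(x)/6$ on the $j$th cube.

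Under $\nu_1$, at least a third of the $t_j$ vanish with probability tending to one, and then $D(p)\ge cah^s\ge c\epsilon_n$. Since $nh^{2s+d}\le L$, Lemma 5.5(ii) completes the proof. ∎

**Proof of Corollary 2.2:** Fix $x$. The excess mass difference $\Delta$ is twice the Kolmogorov distance to the class of unimodal distribution functions (Müller and Sawitzki 1991, Cheng and Hall 1998). Take a unimodal distribution within distance $\delta>\Delta/2$. Its minimum volume sets are intervals. Its volume function $\mu$ is convex and nondecreasing, with $\mu(1-2\delta)\le1$. If $\delta\le(1-u_0)/8$ and $u\le u_0$, then

$$\mu_1(u|x)-\mu_2(u|x)\le\mu(u+2\delta)-\mu((u-4\delta)_+)\le12\delta/(1-u_0).$$

For larger $\delta$ the final bound is trivial. Letting $\delta\downarrow\Delta/2$ gives the upper bound.

For the lower bound, consider the density with values $(1+b,1-2b,1+b)$ for small $b>0$. Here $\mu_2(1/2)=1/(2+2b)$. Any interval of probability $1/2$ meets the middle third in length at least $1/10$, so $\mu_1(1/2)-\mu_2(1/2)\ge b/4$. Hence the preceding construction applies unchanged. ∎

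We turn to Theorem 3.1. Let $\mathcal U_s$ be the class of nonnegative unimodal functions in $H^s(B)$ on $\mathbf R^m$ that vanish outside $[0,1]^m$. The surrounding sphere in the next proof is the device of Dudley (1974).

**Lemma 5.6** *For $1\le s\le2$ and small $\epsilon$, the class $\mathcal U_s$ has an $\epsilon$-net in the sup-norm whose log-cardinality is at most $C\epsilon^{-1/s-(m-1)/2}\log(1/\epsilon)$.*

**Proof.** Take a sphere of radius $R$ that surrounds the cube at distance at least 1. Choose a $\sqrt\epsilon$-net on it with $O(\epsilon^{-(m-1)/2})$ points $z$. For $g\in\mathcal U_s$ put $G_z(r)=\max_{\|e\|\le1}g(z+re)$, $0\le r\le2R$. We claim that on the cube

$$g(y)\le\min_zG_z(\|y-z\|)\le g(y)+C\epsilon. \tag{5.7}$$

The first inequality is clear. For the second, note that $\{g>g(y)\}$ is open and convex. So there is a unit vector $\nu$ such that $g\le g(y)$ on the half-space $\{y':\nu\cdot(y'-y)\ge0\}$. Choose $z$ within $\sqrt\epsilon$ of the point where the ray from $y$ in direction $\nu$ meets the sphere. With $b=\nu\cdot(z-y)\ge1/2$ we have $\|z-y\|\le\sqrt{b^2+\epsilon}\le b+\epsilon$. The ball with centre $z$ and radius $\|z-y\|$ thus lies within distance $\epsilon$ of the half-space. Since $g$ is Lipschitz, (5.7) follows.

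It remains to approximate each $G=G_z$. This function is Lipschitz, and there are bounded numbers $\sigma(r)$ with

$$G(r')\ge G(r)+\sigma(r)(r'-r)-C|r'-r|^s .$$

For $s>1$ this is Taylor's formula along a maximizing $e$; for $s=1$ take $\sigma=0$. Adding two such inequalities gives $\sigma(r')-\sigma(r)\ge-C(r'-r)^{s-1}$ for $r'>r$.

Cut $[0,2R]$ into cells of length $h\asymp\epsilon^{1/s}$. On a cell $[r_0,r_1]$, the oscillation $o$ of $\sigma$ is at most $\sigma(r_1)-\sigma(r_0)+Ch^{s-1}$. These oscillations therefore sum to at most $Ch^{s-2}$. On the cell, $G$ is within $C\epsilon$ of the convex function $\sup_{r_0\le r\le r_1}\{G(r)+\sigma(r)(\cdot-r)\}$, whose slopes vary by at most $o$. Linear interpolation with $O(1+ho/\epsilon)$ knots thus approximates $G$ within $C\epsilon$.

In total there are $O(1/h)$ knots. Rounding the parameters of the interpolant leaves $\exp\{Ch^{-1}\log(1/\epsilon)\}$ possibilities for each $z$. Now use (5.7) and rescale $\epsilon$. ∎

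From now on, in the upper bound, let

$$\epsilon=(L^4/n)^{1/(2+\gamma)},\qquad V=\epsilon^{(m+1)/2},\qquad V_k=4^{-k}V,\qquad\eta_k=C_22^k\epsilon,$$

for $0\le k\le\lceil\log_2(1/\epsilon)\rceil$, where $C_2\ge B$ is a constant. For $s<1$ we have $V_k\ge1/n$. A *grid simplex* is a simplex in the cube with vertices in $n^{-2}\mathbf Z^m$.

**Lemma 5.7** *Let $s<1$. To each $q\in\mathcal U_s$ one can assign a function $w\ge\epsilon$ on the cube, with $\int w\le C\epsilon L$, such that the following holds. Suppose that $g\in\mathcal U_s$ and that, for every $k$, the averages of $g$ and $q$ differ by at most $\eta_k$ on all grid simplices of volume at least $V_k$. Then $\int(g-q)^2/w\le C\epsilon L$.*

**Proof.** For a compact convex subset $K$ of the cube, put

$$K[v]=\{y\in K:\ |K\cap(2y-K)|\ge v\}.$$

We use three facts.

1. The midpoint of a point of $K$ and a point of $K[2^mv]$ lies in $K[v]$, by convexity.
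2. $K[v]\ne\emptyset$ if $|K|\ge2^mv$, because $|K\cap(2y-K)|$ has mean $2^{-m}|K|$ over $K$.
3. $|K\setminus K[v]|\le Cv^{2/(m+1)}$. This is the bound of Bárány and Larman (1988) for the wet part, in its form for Macbeath regions.

Let $K_\lambda=\{q\ge\lambda\}$ and $\Gamma_\lambda=\{g\ge\lambda\}$, both taken inside the cube. By John's theorem there is a $C_0$ such that every convex subset of the cube of volume at least $C_0V_k/2$ contains a grid simplex of volume at least $V_k$. Put $V_k'=C_0V_k$.

Let $y\in K_{\lambda+\eta_k}[V'_k]$. Choose a half-space with $y$ on its boundary on which $g\le g(y)$. It contains half of the symmetric set $K_{\lambda+\eta_k}\cap(2y-K_{\lambda+\eta_k})$, and hence a grid simplex on which $g$ has average at least $\lambda$. Therefore

$$K_{\lambda+\eta_k}[V_k']\subset\Gamma_\lambda,\qquad K_{\lambda+\eta_k}[2^mv]\subset\Gamma_\lambda[v]\quad(v\ge V'_k). \tag{5.8}$$

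The second inclusion follows from the first and fact 1, by shrinking the symmetric set by one half about its centre. Both inclusions also hold with $K$ and $\Gamma$ exchanged.

Define, in terms of $q$ alone,

$$A_{\lambda,k}=K_{\lambda+\eta_k}[4^mV'_k],\qquad U_{\lambda,k}=\{y:\ (y+A_{\lambda,k})/2\subset K_{\lambda-\eta_k}\}.$$

By (5.8), $A_{\lambda,k}\subset\Gamma_\lambda[2^mV'_k]$. So $(\Gamma_\lambda+A_{\lambda,k})/2\subset\Gamma_\lambda[V_k']\subset K_{\lambda-\eta_k}$. Thus both $\Gamma_\lambda$ and $K_\lambda$ lie between $A_{\lambda,k}$ and $U_{\lambda,k}$. If $A_{\lambda,k}\ne\emptyset$, the Brunn–Minkowski inequality gives $|U_{\lambda,k}|^{1/m}+|A_{\lambda,k}|^{1/m}\le2|K_{\lambda-\eta_k}|^{1/m}$. Consequently

$$|U_{\lambda,k}|\le2^m|K_{\lambda-\eta_k}|,\qquad|U_{\lambda,k}\setminus A_{\lambda,k}|\le m2^m(|K_{\lambda-\eta_k}|-|A_{\lambda,k}|). \tag{5.9}$$

*Lower levels.* Let $\lambda_*=\sup\{\lambda:|K_\lambda|\ge8^mV'_0\}$ and

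$$w_0=\epsilon+\int_0^{(\lambda_*-\eta_0)_+}1_{U_{\lambda,0}\setminus A_{\lambda,0}}\,d\lambda .$$

Then $|g\wedge\lambda_*-q\wedge\lambda_*|\le Cw_0$. By facts 2 and 3 and (5.9),

$$\int w_0\le\epsilon+C\int_0^B\big(|K_{\lambda-\eta_0}|-|K_{\lambda+\eta_0}|+V^{2/(m+1)}\big)d\lambda\le C\epsilon .$$

*Upper levels.* Let $W$ be the union of $\{q>\lambda_*\}$ and of those sets $U_{\lambda_*+2\eta_k,k}$ for which $A_{\lambda_*+2\eta_k,k}\ne\emptyset$. By (5.9), $|W|\le CVL\le C\epsilon L$. If $A_{\lambda_*+2\eta_k,k}$ is empty, then so is $\Gamma_{\lambda_*+4\eta_k}[8^mV'_k]$, by (5.8), and fact 2 bounds $|\Gamma_{\lambda_*+4\eta_k}|$. In either case $|\Gamma_{\lambda_*+4\eta_k}\setminus W|\le CV_k$. It follows that

$$\int_{W^c}(g-\lambda_*)_+^2\le C\eta_0^2+C\sum_k\eta_k^2V_k\le C\epsilon^2 .$$

Outside $W$ we have $|g-q|\le Cw_0+(g-\lambda_*)_+$. So $w=w_0+1_W$ has the required properties. ∎

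**Proof of Theorem 3.1 (upper bound):** Norms and integrals refer to $\Omega=\mathcal X\times[0,1]^m$. Use three blocks of $\lfloor n/5\rfloor$ observations, separated by gaps of the same length. Divide $\Omega$ into cubes of side $h=1/\lceil\epsilon^{-1/s}\rceil$. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $s$. Its rank is at most $C\epsilon^{-2\gamma}$.

From the first block we construct a function $\hat q$, unimodal in $y$, with $\|\hat q-\Pi\hat q\|_2\le C\epsilon$. We also construct a piecewise constant weight $0<\omega\le1$ with $\int1/\omega\le CL$. Under $H_0$ they will satisfy, with probability tending to one,

$$\Xi:=\int\omega\,\{\Pi(p-\hat q)\}^2\le C_3\epsilon^2L . \tag{5.10}$$

*The case $s\ge1$.* The null densities, restricted to $\Omega$, have a sup-norm $\epsilon$-net $\mathcal N$ with $\log\#\mathcal N\le C\epsilon^{-\gamma}L$. For $s\le2$, apply Lemma 5.6 at the points of an $x$-grid of mesh of order $h$; multilinear interpolation in $x$ has error $O(\epsilon)$. For $s>2$, use the entropy bound $C\epsilon^{-(d+m)/s}$ of Kolmogorov and Tikhomirov (1959).

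Take $\omega=1$, and let $\hat q$ minimize $\|q\|_2^2-2\bar q$ over $\mathcal N$. Here $\bar q$ is the block average of $q(Z_t)$, with $q=0$ outside $\Omega$. Under $H_0$ choose $q_0\in\mathcal N$ within $\epsilon$ of $p$. An element $q$ with $r=\|q-q_0\|_2\ge4\epsilon$ can be selected only if $\bar q-\bar q_0$ exceeds its mean by $r^2/4$. By (5.1) and (5.2) this has probability at most $2\exp(-cn\epsilon^2/L^2)=2\exp(-c\epsilon^{-\gamma}L^2)$. A union bound gives (5.10).

*The case $s<1$.* For each $x$-cube $F$ of side $h$, let $g_F$ be the slice $p(x,\cdot)$ at its centre. We have $nh^dV\epsilon^2\ge cL^4$, and there are at most $n^C$ cubes and grid simplices. By (5.1) and (5.2), the following therefore holds with probability tending to one. For all $F$, all $k$ and all grid simplices $S$ with $|S|\ge V_k$, the empirical mass of $F\times S$ divided by $|F||S|$ is within $C2^k\epsilon$ of the average of $g_F$ over $S$.

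From a fixed finite $\epsilon$-net of $\mathcal U_s$, choose $q_F$ satisfying the same inequalities with $C+1$ in place of $C$. If there is none, choose $q_F$ arbitrarily in the net. Let $w_F$ be its weight from Lemma 5.7, with $C_2\ge2C+1$. For $x\in F$ put $\hat q(x,y)=q_F(y)$ and $w(x,y)=w_F(y)$, and set $\omega=\epsilon/\Pi w$.

Here $\Pi$ averages over cubes, so the Cauchy–Schwarz inequality gives $\Xi\le\epsilon\int(p-\hat q)^2/w$. Under $H_0$, Lemma 5.7 and the bound $|p(x,\cdot)-g_F|\le C\epsilon$ on $F$ yield (5.10).

*The test.* Let $\hat p_2,\hat p_3$ be the unbiased projection estimators of $\Pi p$ from the other two blocks, and put

$$\hat\Xi=\int\omega\,(\hat p_2-\Pi\hat q)(\hat p_3-\Pi\hat q).$$

By (5.2), their covariance operators have norm at most $CL/n$. If the blocks were independent, then given the first block $\hat\Xi$ would have mean $\Xi$ and variance at most

$$CL\Xi/n+C\epsilon^{-2\gamma}L^2/n^2=o\big((\Xi+\epsilon^2)^2\big).$$

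The ratio $(\hat\Xi-\Xi)^2/(\Xi+\epsilon^2)^2$ is a sum of at most $n^C$ products of functions of single blocks, each bounded by $n^C$. By (5.3), its expectation tends to zero for the dependent blocks as well.

Reject if $\hat\Xi>2C_3\epsilon^2L$. By (5.10) the level tends to zero. For every $p$ in the class, the Cauchy–Schwarz inequality gives

$$D(p)\le\|p-\hat q\|_1\le C\epsilon+(CL\Xi)^{1/2}.$$

So the power tends to one when $D(p)$ exceeds a large multiple of $\epsilon L$. Finally, $\epsilon L=o(n^{-1/(2+\gamma)}L^3)$. ∎

**Proof of Theorem 3.1 (lower bound):** Let $X$ be uniform on $\mathcal X^+$, and move the origin of $\mathbf R^m$ to the centre of the cube. Choose smooth nonincreasing functions $\Psi_0,\Psi_1$ on $[0,\infty)$ that vanish on $[1/4,\infty)$. Require $\Psi_0=1$ and $\Psi_1'=-1/2$ on $[0,1/8]$, and $\Psi_1'<0$ on $[0,1/4)$. For $\vartheta\in[0,1]$ put

$$g_0(y)=(\Psi_0+\vartheta\Psi_1)(\|y\|^2).$$

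We add perturbations that integrate to zero in $y$, and suppress the normalizing constant, which is of order one. Distances are bounded below through the inequality

$$g(y_1)\wedge g(y_3)-g(y_2)\le\sum_{i=1}^3|g-q|(y_i), \tag{5.11}$$

valid for unimodal $q$ whenever $y_2$ lies on the segment from $y_1$ to $y_3$.

*The exponent $\gamma_2$.* This is the argument of Ingster (1987). Take $\vartheta=0$, $A=n^{-1/(2+\gamma_2)}/L$ and $h=A^{1/s}$. Place $M\asymp h^{-d-m}$ disjoint cubes of side $h$ in $\mathcal X\times\{\|y\|^2\le1/8\}$. On each, add a rescaled copy of $\pm A\zeta(x)\chi(y)$, with independent fair signs. Here $\zeta$ is a bump as before, and $\chi\ne0$ is smooth and compactly supported with $\int\chi=0$.

Both $\chi$ and $-\chi$ have a negative interior minimum, so (5.11) gives $D(p)\ge cA$ for all signs. The second moment of the likelihood ratio of the mixture to the unperturbed law is at most $\exp\{CMn^2(A^2h^{d+m})^2\}$. This tends to one, which proves the lower bound with $\gamma_2$.

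*The exponent $\gamma_1$.* Put

$$A=(nL^2)^{-1/(2+\gamma_1)},\qquad h=A^{1/s},\qquad\tau=A^{1/(s\vee2)},\qquad\sigma=L^3A^{1/(s\vee1)} .$$

Then $\tau,\sigma\ge h$ and $\tau^2/\sigma\le L^{-3}$. Take the priors of Lemma 5.5(i), put $\eta=a^2/2\asymp L^{-2}$, and map both by $t\mapsto1+\eta-t^2$. The images have the same first $k$ moments. The first is supported in $[0,1-\eta]$, and the second gives mass at least $1/2$ to the point $1+\eta$.

Suppose first that $m\ge2$, and let $\vartheta=A/\tau^2$. Choose disjoint boxes with centres in $\{1/8\le\|y\|\le1/4\}$, having half-width $\sigma$ in the radial direction and $\tau$ in the others. Since $\tau^2\le\sigma$, we can place of order $\sigma^{-1}\tau^{1-m}$ of them along concentric spheres. After a rotation, a box has centre $(0,b)$ in coordinates $y=(y',y_m)$. For each box and each $x$-cube of side of order $h$, add

$$t\,A\,\chi(y'/\tau)\,\zeta((y_m-b)/\sigma)\,\zeta_j(x),$$

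with its own coefficient $t$. Here $\zeta$ is a bump on $(-1,1)$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$. The function $\chi$ is smooth, has compact support in $(-1,1)^{m-1}$ and integral zero. It is scaled so that the largest eigenvalue of its Hessian has maximum 1.

Condition (A2) holds because all widths are at least of order $A^{1/s}$. Also $nA^2h^d\sigma\tau^{m-1}=L$, so Lemma 5.5(ii) applies. It remains to examine the two priors.

Let all $t\le1-\eta$, and let $e$ be a unit vector with $e\cdot\nabla g=0$ at a point of a box. The tangential components of $\nabla g/\vartheta$ are $O(\tau)$, and its last component is $-b+o(1)$. Hence $|e_m|\le C\tau$, and

$$e^T\nabla^2g\,e\le\vartheta(-1+t+C\tau^2/\sigma)<0 .$$

Outside the boxes, $e\cdot\nabla g=0$ also implies $e^T\nabla^2g\,e<0$ on $\{\|y\|<1/2\}$. So $g$ has no interior local minimum along any chord of this ball, and it vanishes outside the ball. Thus $H_0$ holds.

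Now let $t=1+\eta$ in some box, and take $x$ with $\zeta_j(x)=1$. Suppose the Hessian of $\chi$ attains the eigenvalue 1 at $z_0$, with unit eigenvector $e_0$. Let $\delta=c\eta\tau$ with $c$ small, and consider the points $y$ with $\|y'-\tau z_0\|\le\delta$ and $|y_m-b|\le\sigma/4$. Put

$$e(y)=\big(e_0,\ \partial_{e_0}g(y)/(\vartheta y_m)\big).$$

Its last component is $O(\tau)$, and $e(y)\cdot\nabla g(y)=0$. On the segment between $y-\delta e(y)$ and $y+\delta e(y)$, the second derivative of $g$ in direction $e(y)$ is at least

$$\vartheta\{(1+\eta)(1-\eta/4)-1-C\tau^2\}\ge\vartheta\eta/2 .$$

The left side of (5.11) for these three points is therefore at least $c\eta^3A$. The maps $y\mapsto y\pm\delta e(y)$ translate $y'$, and their last components have derivative $1+o(1)$ in $y_m$. So they are injective with Jacobian $1+o(1)$, and their images stay in the box. Integrating (5.11), we obtain for every unimodal $q$

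$$\int_{\rm box}|g-q|\ge c\eta^{m+2}A\,\sigma\tau^{m-1}. \tag{5.12}$$

If $m=1$, take $\vartheta=A/\sigma$ and disjoint intervals of half-width $\sigma$ with centres $b\in[1/8,1/4]$. Use the perturbations $tAb\,\chi((y-b)/\sigma)\zeta_j(x)$, where $\chi$ is smooth and compactly supported in $(-1,1)$, with $\int\chi=0$ and $\max\chi'=1$. Then $g'=\vartheta(-y+tb\chi'\zeta_j)$, which is negative for $t\le1-\eta$. Let $t=1+\eta$ and $\zeta_j=1$. Then $g'\le-c\vartheta$ on a fixed fraction of the interval at its left end, $g'\le C\vartheta\eta$ throughout, and $g'\ge c\vartheta\eta$ on a subinterval of length $c\eta\sigma$. Integrate (5.11) with $y_1$ near the left end and $y_2,y_3$ in the first and last thirds of that subinterval. This gives (5.12) again.

Under the second prior, at least a third of the coefficients equal $1+\eta$ with probability tending to one. Summing (5.12) over the boxes and integrating over $x$ gives

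$$D(p)\ge c\eta^{m+2}A\ge n^{-1/(2+\gamma_1)}L^{-2m-5}.$$

Together with the bound for $\gamma_2$, this proves the theorem. ∎
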